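# The Cost of Turning a Boosting Algorithm into an On-line Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund and Schapire showed that an on-line algorithm for repeated games can serve as a boosting algorithm. We determine the cost of the reverse translation, up to a logarithmic factor in the exponent. By a booster we mean an algorithm that, after receiving $T$ arbitrary weak hypotheses, can weight them so that the vote on every instance falls less than $\gamma$ short of their weighted average accuracy. Given a booster with sparse output, and oracles for matrix entries and exact best responses, we achieve average regret $\gamma+\epsilon$ in the repeated game in total time $\exp(O(T^{1/3}\log T))$, for any fixed $\epsilon$. For fixed $\gamma$, every black-box learner needs time $\exp(\Omega(T^{1/3}))$ in the worst case to bring its average regret below $1/2$. Assuming that learning parity with noise is hard, we also construct a family of games in which boosting and best response take polynomial time, but learning to play an unknown member does not.

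## 1 INTRODUCTION

This paper asks whether boosting and on-line learning are the same computational problem. Freund and Schapire [8] described both as ways of playing a matrix game. A learner must do nearly as well as the best row against columns that it cannot foresee. A booster must collect columns (weak hypotheses) whose vote does well on every row (instance). They showed that a learner is a booster, and they closed by suggesting that algorithms might be carried across this connection in either direction. We study the direction that they left open.

The difference between the two tasks looks slight. A learner is judged on all rounds equally, while a booster may decide at the end how much each round counts. A known simulation removes this freedom from a $T$-round booster, but takes time exponential in $T$. That cost matters when the game is too large to write down and the booster is our means of finding good rows.

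We show that, at fixed accuracy, with a sparse booster and oracles for entries and exact best responses, the true cost is $\exp(\tilde\Theta(T^{1/3}))$. More generally, reaching small regret by round $N$ takes time $\exp(\tilde\Theta(T/\ln^2N))$ when $\ln N$ lies between a fixed power of $\ln T$ and $T^{1/3}$. Here $\tilde\Theta$ hides powers of $\ln T$.

Section 2 gives the definitions and the earlier bounds. Section 3 constructs the learner. Section 4 proves the matching lower bound, a weaker bound for boosters that accept mixtures of hypotheses, and a version in which a cryptographic assumption replaces the oracles.

## 2 LEARNERS AND BOOSTERS

### 2.1 REPEATED PLAY

A game is a matrix $M$ with $n$ rows and entries in $[0,1]$, which are the row player's losses. We write $M(P,j)$ and $M(i,Q)$ for expected losses under mixed strategies $P$ and $Q$.

On round $s$ the learner commits to a mixed strategy $P_s$. The environment, which may know $P_s$, then reveals a column $j_s$, and the learner loses $\ell_s=M(P_s,j_s)$. Its *average regret* after $N$ rounds is
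$$\frac1N\sum_{s=1}^N\ell_s-\min_i\frac1N\sum_{s=1}^NM(i,j_s).$$
If rows are hypotheses, columns are examples and entries record mistakes, such a learner is an on-line prediction algorithm [8, Section 3].

We will use the algorithm LW of [8], which is based on the work of Littlestone and Warmuth [16]. Take its parameter to be $\beta=1-x$ with $0<x\le1/2$. By [8, Theorem 1], its total loss over $R$ rounds exceeds that of any fixed mixed strategy by at most
$$xR+(\ln n)/x.\tag{1}$$

### 2.2 BOOSTING

Let $B$ be a deterministic map from lists of fewer than $T$ columns to mixed strategies. For columns $j_1,\dots,j_T$, write $D_t=B(j_1,\dots,j_{t-1})$. We call $B$ a *$(T,\gamma)$-booster* for $M$ if every such list admits a probability vector $\alpha$ with
$$\sum_t\alpha_tM(i,j_t)>\sum_t\alpha_tM(D_t,j_t)-\gamma\qquad\text{for every row }i.\tag{2}$$

To see the connection with boosting, let rows be instances and columns be hypotheses, with entry 1 where the hypothesis is correct. If each $j_t$ has accuracy at least $1/2+\gamma$ under $D_t$, then (2) says that the weighted majority is correct everywhere.

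Condition (2) also covers accuracies other than $1/2+\gamma$. It is exactly the usual boosting guarantee for the recentered, real-valued hypotheses $\frac12+\frac14(M(\cdot,j_t)-M(D_t,j_t)+\gamma)$. Some such provision is necessary for a converse. Without it, a game with a constant row $1/2$ would have a vacuous booster that always plays this row.

A learner with average regret below $\gamma$ after $T$ rounds satisfies (2) with uniform $\alpha$. This is the reduction of [8], and LW gives $T=O((\ln n)/\gamma^2)$. Weights chosen in hindsight appear in totally corrective boosting [18] and in the accuracy certificates of cutting-plane methods [17].

Say that a mixed strategy $P$ *outruns* $B$ on a list if $M(P,j_t)\le M(D_t,j_t)-\gamma$ for every $t$.

**Lemma 1** *$B$ is a $(T,\gamma)$-booster if and only if no mixed strategy outruns it on a list of length $T$.*

**Proof:** Apply the minmax theorem to the matrix with entries $M(i,j_t)-M(D_t,j_t)+\gamma$. Both conditions say that its value is positive for every list. ∎

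Bullins et al. [5] study a closely related worst-round criterion and bound its value by the sequential fat-shattering dimension. Our concern is running time.

### 2.3 LARGE GAMES

Rows and columns are known to the learner by names, and a mixed strategy is a list of names with probabilities. A *black-box learner* can reach $M$ only through three oracles:

1. an entry oracle, which returns $M(i,j)$;
2. a best-response oracle, which takes $Q$ and returns a row minimizing $M(i,Q)$;
3. a $(T,\gamma)$-booster $B$.

Each arithmetic operation, oracle call, and name read or written takes one unit of time. The *sparsity* $\sigma$ of $B$ is the largest number of rows in any strategy it returns. Some access to best responses is a natural assumption, since a learner fed independent draws from $Q$ itself finds an approximate best response to $Q$.

Two earlier results apply. With the first two oracles alone, Hazan and Koren [12] showed that the time needed for small constant regret is $\sqrt n$, up to logarithmic factors. With the first and third, one can follow Ben-David, Pál and Shalev-Shwartz [3] and run a copy of $B$ for every guess of the rounds on which the best row outruns it. This takes time $\sigma\exp(O(T\ln T))$. Attias, Hanneke and Ramaswami [2] lower the oracle cost of agnostic on-line learning for binary classes of small VC dimension. For general games with $T$ of order $\ln n$, both earlier bounds are exponential in $T$.

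## 3 FROM BOOSTING TO ON-LINE PLAY

**Theorem 2** *For every $\epsilon>0$ there are constants $C$ and $T_0$ with the following property. Let $T\ge T_0$, and let $H$ be an integer with $\ln^2T\le H\le T^{1/3}$. There is a deterministic black-box learner that, given any $(T,\gamma)$-booster of sparsity $\sigma$, uses time*
$$\sigma\exp\left(C\,T\ln T/H^2\right)$$
*per round, and has average regret at most $\gamma+\epsilon$ after any number of rounds exceeding $\exp(CH\ln T)$.*

Taking $H=\lfloor T^{1/3}\rfloor$ gives total time $\sigma\exp(O(T^{1/3}\ln T))$. For a booster that uses as few rounds as LW, at fixed accuracy, this is $\sigma\exp(O((\ln n)^{1/3}\ln\ln n))$.

### 3.1 IDEA OF THE REDUCTION

We run many copies of $B$ and do about as well as each. If our regret is nevertheless large, we want to find a copy that is outrun $T$ times, contradicting Lemma 1. The difficulty is that a copy must be fed only columns on which the outrunning strategy does well, and that strategy is unknown.

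We estimate its losses by fitting mixed strategies to past columns. The copy passes through $H$ stages on shorter and shorter time scales, and collects about $T/H$ columns in each. The estimates for a completed stage are wrong in only a constant number of places. Those for the current stage are wrong in a fraction of about $1/H$. Thus only about $H+T/H^2$ corrections have to be guessed.

The search for a scale at which local estimates are reliable is related to Drucker's method of density prediction [7]. The telescoping of minima below resembles the "be the leader" argument of Kalai and Vempala [15].

We may assume $\epsilon\le1/2$, and it suffices to prove the bound $\gamma+13\epsilon$. Constants in this section depend on $\epsilon$. Set
$$\eta=\frac\epsilon H,\quad k=\Big\lceil\frac T{\epsilon H}\Big\rceil,\quad d=\Big\lceil\frac{2H}\epsilon\Big\rceil,\quad N=(2k)^d,\quad K=\Big\lceil\frac{2H+4\eta k}{\epsilon^4}\Big\rceil .$$
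We first treat a game of exactly $N$ rounds.

### 3.2 FITTED STRATEGIES

A *sample* $w$ is a multiset of rounds, of total size $|w|\le N$. We write $w+\lambda I$ for $w$ together with $\lambda$ copies of each round in $I$. Put $\varphi(z)=z+\epsilon z^2$ and
$$F_w(P)=\sum_sw(s)\big(\varphi(M(P,j_s))-\ell_s\big).$$
Let $P_w$ minimize $F_w$, and let $F^*(w)$ be the minimum. The terms $\ell_s$ do not affect the minimizer. When $F_w$ is expanded about $P_w$, its linear term is nonnegative, so
$$F_w(P)\ge F^*(w)+\epsilon\sum_sw(s)\big(M(P,j_s)-M(P_w,j_s)\big)^2.\tag{3}$$

The Frank–Wolfe method minimizes a convex function of curvature constant $c$ to within $2c/(t+2)$ in $t$ linear minimizations [13, Theorem 1]. Here $c\le2\epsilon N$. Each linear minimization is a best-response call, because $\varphi'>0$. Hence $O(N)$ calls give error at most $\epsilon^3$. By (3), this yields $M(P_w,j_s)$ to within $\epsilon$ for every $s$ in $w$. We fix one deterministic procedure for computing these estimates.

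### 3.3 THE ALGORITHM

A *position* is a triple $(w,I,\lambda)$, where $I$ is an interval of rounds, $w$ is a sample of rounds before $I$, and $\lambda$ is a positive integer. The initial position is $(\emptyset,\{1,\dots,N\},1)$.

If $|I|>1$, divide $I$ into consecutive blocks $I_1,\dots,I_{2k}$ of equal length $b$, and put $J_m=I_1\cup\dots\cup I_m$. There are two kinds of move:

- an *advance* to $(w+\lambda J_m,\ I_{m+1},\ \lambda)$, where $0\le m<2k$;
- a *zoom* to $(w,\ I_a,\ m\lambda)$, where $1\le a\le m<2k$.

Under either move, $w$ can only grow and $|w|+\lambda|I|$ cannot increase.

An advance with $m\ge k$ may be designated a *stage*. For a stage, and a round $s\in I_a$ with $a\le m$, define
$$p(s)=M(P_{w+m\lambda I_a},j_s),\qquad q(s)=M(P_{w+\lambda J_m},j_s).$$
Let $\tilde p(s)$ and $\tilde q(s)$ be their estimates. The first is available at the end of $I_a$, and the second at the end of $J_m$.

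Given an offset $\rho\in\{1,\dots,N\}$, the *comb* of the stage is the set of $s\in J_m$ with $s\equiv\rho\pmod b$. It has one round in each of the $m$ blocks.

The learner runs all the experts described in Figure 1. An expert's suggestion on its last comb depends only on columns preceding the current block, so it can be computed in time.

> **Parameters:**
> - a sequence of at most $d$ moves from the initial position, containing at most $H$ stages and ending with a stage;
> - an offset $\rho$;
> - a set $X$ of at most $K$ pairs $(h,a)$, with $1\le h\le H$ and $1\le a<2k$.
>
> Start with an empty list $\Lambda$, and visit the rounds of the combs in order. At round $s$, in block $a$ of stage $h$, suggest $D=B(\Lambda)$, or $B(\emptyset)$ if $|\Lambda|\ge T$. Append $j_s$ to $\Lambda$ if all of the following hold:
>
> 1. $(h,a)\notin X$;
> 2. $h$ is the last stage, or $\tilde q(s)\le\tilde p(s)+3\epsilon$;
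> 3. $M(D,j_s)\ge\tilde p(s)+5\epsilon+\gamma$.
>
> The expert is *awake* only on the comb of its last stage.

*Figure 1: One expert.*

Suggestions are combined by the following standard rule for specialists [9, 6], whose proof is in Appendix A.

**Lemma 3** *Given $Z$ experts, a learner can mix the suggestions of those awake so that, on the $m$ rounds when any one expert is awake, it loses at most $\epsilon m+(\ln Z)/\epsilon$ more than that expert.*

There are at most $(2k)^2$ choices per move, including the designation of stages. Thus $Z\le2N^3(2kH)^K$. Since $H\le T/H^2$, we have
$$\ln N=O(H\ln T),\qquad K=O(T/H^2),\qquad\ln Z=O(T\ln T/H^2).$$
The time per round is $\sigma$ times a polynomial in $Z$ and $N$, as required. Also, $\epsilon k\ge T/H$ and $H\ge\ln^2T$, so for $T\ge T_0$,
$$K+(\ln Z)/\epsilon\le\epsilon k.\tag{4}$$

### 3.4 ANALYSIS

Fix a completed play, and suppose that its average regret is at least $\gamma+12\epsilon$. For any interval $I$, define the *value*
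$$V(w,I,\lambda)=\frac{F^*(w+\lambda I)-F^*(w)}{\lambda|I|}.$$
Since $F_w(P_{w+\lambda I})\ge F^*(w)$ and $\varphi(z)\ge z$,
$$V(w,I,\lambda)\ge\frac1{|I|}\sum_{s\in I}\big(M(P_{w+\lambda I},j_s)-\ell_s\big)\ge-1.\tag{5}$$
Since $\varphi(z)\le z+\epsilon$, the initial position has value $V_0\le-\gamma-11\epsilon$.

**Choosing the moves.** At a position of value $V$, make a move to a value below $V-\eta$ if there is one.

Otherwise, let $x_0,\dots,x_{2k-1}$ be the values reached by the advances. By telescoping, their mean is $V$, and each is at least $V-\eta$. Hence some $m\ge k$ has $x_m\le V+\eta$. For this $m$,
$$V(w,J_m,\lambda)=\frac{x_0+\dots+x_{m-1}}m\le\frac{2kV-(2k-m)(V-\eta)}m\le V+\eta.\tag{6}$$
Make this advance and designate it a stage.

Stop after $H$ stages. Together they raise the value by at most $H\eta=\epsilon$. By (5), there can then be at most $1/\eta$ other moves, so the process finishes within $d$ moves. Let $w^\circ$ be the sample in the final position, and put $r(s)=M(P_{w^\circ},j_s)$.

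**Lemma 4** *In each of these stages, with $J=J_m$:*

1. *the mean of $\ell_s-p(s)$ over $J$ is at least $\gamma+10\epsilon$;*
2. *at most $2\eta mb/\epsilon^3$ rounds of $J$ have $q(s)>p(s)+\epsilon$;*
3. *at most $2b/\epsilon^3$ rounds of $J$ have $r(s)>q(s)+\epsilon$.*

**Proof:** Let $w'=w+\lambda J$. The function $F_{w'}$ is the mean of the functions $F_{w+m\lambda I_a}$ over $a\le m$. Evaluate this identity at $P_{w'}$ and apply (3) to each term. Subtracting $F^*(w)$ and dividing by $\lambda mb$ gives
$$V(w,J,\lambda)\ge\frac1m\sum_{a\le m}V(w,I_a,m\lambda)+\frac\epsilon{mb}\sum_{s\in J}(q(s)-p(s))^2.\tag{7}$$

By (6), the left side is at most $V_0+\epsilon$. By (5), the first term on the right is at least the mean of $p(s)-\ell_s$. This proves part 1.

A stage is made only when every zoom has value at least $V-\eta$. So (6) and (7) give $\sum_{s\in J}(q(s)-p(s))^2\le2\eta mb/\epsilon$, which proves part 2.

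The position after the stage is $(w',I_{m+1},\lambda)$. Therefore $w^\circ=w'+u$ for a sample $u$ with $|u|\le\lambda b$. The optimality of $P_{w^\circ}$ gives
$$F_{w'}(P_{w^\circ})-F^*(w')\le F_u(P_{w'})-F_u(P_{w^\circ})\le2\lambda b.$$
By (3), $\sum_{s\in J}(r(s)-q(s))^2\le2b/\epsilon$. This proves part 3. ∎

**Proof of Theorem 2:** Call a round of a stage *bad* if $\tilde q(s)>\tilde p(s)+3\epsilon$ or $r(s)>q(s)+\epsilon$.

For each offset $\rho$, consider an ideal run of $B$ through all $H$ combs. It appends $j_s$ exactly when $s$ is not bad and condition 3 of Figure 1 holds. On each appended round,
$$r(s)\le q(s)+\epsilon\le\tilde p(s)+5\epsilon\le M(B(\Lambda),j_s)-\gamma.$$
So $P_{w^\circ}$ outruns $B$ on the resulting list. If $A_h$ columns are appended in stage $h$, Lemma 1 gives
$$A_1+\dots+A_H<T.\tag{8}$$

Now fix $h$. Let $X$ consist of the pairs indexing the bad comb rounds of stage $h$ and the comb rounds of earlier stages with $r(s)>q(s)+\epsilon$. If $|X|\le K$, then $X$, $\rho$ and the moves up to stage $h$ specify an expert. This expert agrees with the ideal run through stage $h$.

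On the comb of stage $h$, it loses at most $p(s)+6\epsilon+\gamma$ on every round that is neither bad nor appended. Lemma 3 and (4) therefore give
$$\sum_{s\in\text{comb}}(\ell_s-p(s))\le(\gamma+8\epsilon)m+A_h.$$
If $|X|>K$, the left side is still at most $m$.

Choose $\rho$ uniformly. Each round of a stage's interval $J$ lies in its comb with probability $1/b$. Also, $\tilde q(s)>\tilde p(s)+3\epsilon$ implies $q(s)>p(s)+\epsilon$. Parts 2 and 3 of Lemma 4 thus give
$$\mathbb E|X|\le(2H+4\eta k)/\epsilon^3\le\epsilon K,$$
so $|X|>K$ has probability at most $\epsilon$. Taking expectations and using part 1,
$$(\gamma+10\epsilon)m\le(\gamma+9\epsilon)m+\mathbb EA_h.$$
Hence $\mathbb EA_h\ge\epsilon k\ge T/H$ for every $h$, contradicting (8).

The average regret over $N$ rounds is therefore below $\gamma+12\epsilon$. Restart the learner every $N$ rounds. After at least $N/\epsilon$ rounds, an unfinished period adds at most $\epsilon$ to the average regret. ∎

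## 4 LIMITS OF THE TRANSLATION

**Theorem 5** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le1$, $2\le N\le S$ and $n\ge40S^2$, and suppose that*
$$(\ln N)^2\ln S\le c\gamma^2T.$$
*Consider any black-box learner, possibly randomized, that uses total time at most $S$ in $N$ rounds. There are an $n$-row game with entries in $\{0,1\}$, a best-response oracle, a $(T,\gamma)$-booster of sparsity $\lceil2/\gamma\rceil$, and a fixed sequence of $N$ columns on which its expected average regret is at least $1/2$. This remains true if the booster also reports the weights $\alpha$.*

In particular, total time $\exp((c\gamma^2T)^{1/3})$ does not suffice. We may take $\ln n$ of order $\gamma^2T$, so the bound holds even for boosters that use as few rounds as LW.

### 4.1 LADDER GAMES

We start from a threshold game with hidden row names, like that of Hazan and Koren [12]. Row $\tau$ wins against columns $1,\dots,\tau$, and the columns are played in order. A booster would ruin this example, since it must perform something like binary search and so disclose rows that win in the future. We add random cuts, which let the booster check whether a row is already out of date before disclosing it.

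Let $U=2^L$ with $L\ge1$. The rows are $0,\dots,U$ and the columns are $1,\dots,U$. Let
$$E(s)=\{2^a\lceil s/2^a\rceil:0\le a\le L\}$$
be the set of right ends of the dyadic intervals containing $s$. Some pairs $(s,e)$ with $e\in E(s)$ are declared *cut*, including all pairs $(s,U)$.

The gain $G(\tau,s)$ is 1 if $s\le\tau$ and there is no cut $(s,e)$ with $e<\tau$. Otherwise it is 0. The *ladder game* is $M=1-G$.

The rows that gain on a column form an interval, and
$$G(\tau,s)\le G(\min(\tau,f),s)\qquad\text{whenever }s\le f.\tag{9}$$
It follows that, on any nonempty set of columns, every row is dominated by a row whose index belongs to the set. Best responses and the weights $\alpha$ can therefore be computed from those rows alone. We always compute them in this way, breaking ties by a fixed rule.

### 4.2 A BOOSTER FOR LADDER GAMES

A *test* takes an end $e$ and $z$ distinct columns $s$, each with $e\in E(s)$. It reports *open* or *closed*. We require that it report closed when $e=U$, and that it report closed only if one of the pairs $(s,e)$ is cut.

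The booster in Figure 2 keeps a frontier $f$ and never names a row beyond it. It runs LW with $\beta=1-\gamma/4$ on rows $1,\dots,U$, making one update per phase. The current distribution of LW is $W$.

> Start with $f=0$. In each phase:
>
> Set $f_0=f$. Let $e$ be the largest element of $\{f_0\}\cup E(f_0+1)$ with $W((f_0,e])\le\gamma/2$. If $e<U$, let $e'$ be the next element. (If $f_0=U$, take $e=U$.)
>
> Repeat the following until a vector $g$ is chosen. Output a rounding $D$ of the distribution of $\min(\tau,f)$ for $\tau\sim W$, and receive a column $s$.
>
> 1. If $s\le f$, choose $g(\tau)=G(\min(\tau,f),s)$.
> 2. If $s>e$, set $f=s$ and choose $g=1-\mathbf 1_{(f_0,e']}$.
> 3. If $f<s\le e$, set $f=s$ and record $s$. Once $z$ columns have been recorded in this phase, test them at $e$.
>    - If the test is closed, choose $g=\mathbf 1_{(f_0,e]}$.
>    - If it is open, set $f=e$ and choose $g=1-\mathbf 1_{(f_0,e']}$.
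>
> Update $W$ with the loss vector $1-g$.

*Figure 2: The ladder booster. Exactly one of the three cases is executed for each column.*

To obtain $D$, round the cumulative distribution function down to multiples of $1/\lceil2/\gamma\rceil$. This leaves at most $\lceil2/\gamma\rceil$ rows and changes the mass of any interval by at most $\gamma/2$. The tests are legitimate, because $e\in E(s)$ for every $s\in(f_0,e]$.

**Lemma 6** *For every choice of cuts, Figure 2 is a $(T,\gamma)$-booster whenever $T\ge z\lceil25L/\gamma^2\rceil$.*

**Proof:** Suppose that $P$ outruns it on a list of length $T$, so that $G(P,s)\ge G(D,s)+\gamma$ on every round. We may assume that $P$ puts no mass on row 0, which never gains. Each phase takes at most $z$ rounds, so at least $R=\lceil25L/\gamma^2\rceil$ phases are completed.

If a phase ends in case 1, then (9) gives
$$P\cdot g\ge G(P,s)\ge G(D,s)+\gamma\ge W\cdot g+\gamma/2.$$

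If it ends with a closed test, some recorded $s$ has $G(\cdot,s)\le g$. Then $P\cdot g\ge\gamma\ge W\cdot g+\gamma/2$.

Call the remaining phases *jumps*. In a jump, $W((f_0,e'])>\gamma/2$, so
$$P\cdot g-W\cdot g\ge\gamma/2-P((f_0,e']).$$

We claim that each row lies in $(f_0,e']$ for at most $L+1$ jumps. Define the height of $\tau$ to be $-1$ if $\tau\le f$, and otherwise the least $a\ge0$ with $2^a\lceil(f+1)/2^a\rceil\ge\tau$. Heights are at most $L$ and never increase. It suffices to show that a jump lowers the height of every row in $(f_0,e']$.

After a jump, $f\ge e$ and $f>f_0$. This settles the rows in $(f_0,e]$. It also settles the case $e=f_0$, in which $e'=f_0+1$. Otherwise, take the largest $a$ with $e=2^a\lceil(f_0+1)/2^a\rceil$. Then $e'=e+2^a$. The rows in $(e,e']$ had height $a+1$ and now have height at most $a$. This proves the claim.

Summing over the first $R$ phases and applying (1),
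$$\gamma R/2-(L+1)\le\gamma R/4+4L/\gamma.$$
This gives $R\le24L/\gamma^2$, a contradiction. Lemma 1 completes the proof. ∎

### 4.3 PROOF OF THEOREM 5

Take $L=\lceil\log_2N\rceil$. Cut each pair $(s,e)$ with $e<U$ independently with probability $\delta=1/(4L)$. Row $U$ then has expected loss at most $1/4$ on each column.

Set $z=\lceil4L\ln(16S)\rceil$, and let a test be open exactly when none of its pairs is cut. For small enough $c$, Lemma 6 gives a $(T,\gamma)$-booster.

Pad the game to size $n\times n$ with blank rows and columns whose gains are all 0. Assign the names by independent random permutations. The booster skips blank columns. It remains valid, since it cannot be outrun on a blank column and blank rows do not help to outrun it. The best response to blank columns alone is row 0.

The environment plays column $t$ on round $t$. We disclose the name of row 0 at the start, and the names of row $t$ and column $t$ after round $t$. This can only help the learner.

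Call a test *premature* if it is run while the learner is choosing $P_t$ and its end satisfies $e\ge t$. Consider an ideal interaction in which undisclosed names are treated as blank and premature tests are reported closed.

In this interaction, the frontier stays below $t$ in every call made for round $t$. Hence everything the learner sees before choosing $P_t$ is determined by its coins, the disclosed names, and the cuts $(s,e)$ with $e<t$. This has two consequences.

- An undisclosed name written by the learner belongs to the ladder with probability at most $U/(n-U)$. It writes at most $S$ names and $U\le2S$, so the probability that this ever happens is at most $1/16$.
- The columns of a premature test are chosen independently of the cuts at its end. The test is therefore truly open with probability at most $(1-\delta)^z\le1/(16S)$. Each test consumes columns written by the learner, so there are at most $S$ tests.

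With probability at least $7/8$, neither event ever occurs. The real and ideal interactions then agree, and each $P_t$ uses only blank rows and rows below $t$. The learner thus loses 1 on every round.

Its expected average regret is at least $7/8-1/4>1/2$. Some fixed choice of names and cuts attains this bound. ∎

### 4.4 MIXED WEAK HYPOTHESES

One might hope to evade the cuts by feeding the booster averages of columns. Say that a booster *accepts mixtures* if it satisfies (2) with arbitrary mixed strategies $Q_t$ in place of the columns $j_t$.

**Theorem 7** *Theorem 5 holds for boosters that accept mixtures, with sparsity $\lceil8/\gamma\rceil$, under the condition $(\ln N)^3\ln S\le c\gamma^4T$.*

**Proof:** We cut whole intervals of columns. Consider the intervals $J=(i2^a,(i+2)2^a]$ with $0\le a\le L$ and $0\le i2^a<U$. Mark each pair $(J,e)$ with $e<U$ independently with probability $\delta=1/(8L(L+1))$. Cut $(s,e)$, for $e\in E(s)$, if $s\in J$ for some marked $(J,e)$. Each column lies in at most $2(L+1)$ intervals, so row $U$ still has expected loss at most $1/4$.

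Run Figure 2 with $\gamma/4$ in place of $\gamma$. On receiving $Q$, let $s$ be its largest ladder column, or 0 if it has none. In case 1 use $g(\tau)=G(\min(\tau,f),Q)$. In case 3, before changing $f$, record the window $(f,s]$ and the vector
$$g_Q(\tau)=\sum_{s'\le f}Q(s')G(\min(\tau,f),s')+Q((f,s])\,\mathbf 1_{(f_0,e]}(\tau).$$
Then $W\cdot g_Q\le G(D,Q)+\gamma/4$. Put $u_Q(\tau)=g_Q(\tau)-W\cdot g_Q$. If the entire window is cut at $e$, then $G(\cdot,Q)\le g_Q$. In that case any $P$ that outruns the booster by $\gamma$ satisfies $P\cdot u_Q\ge3\gamma/4$.

A window of length in $(2^{a-1},2^a]$ lies in an interval $J$ of length $2^{a+1}$. Assign it one by a fixed rule. The windows are disjoint, so at most three receive the same interval. After recording $3z$ windows, select $z$ with distinct intervals, again by a fixed rule.

The test is now closed if $e=U$, or if both of the following hold:

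- at least $\delta z/2$ of the selected intervals are marked at $e$;
- the vectors $\frac1{\delta z}\sum_{\text{marked}}u_Q$ and $\frac1z\sum_{\text{selected}}u_Q$ differ by at most $\gamma/8$ in every coordinate.

After a closed test, choose $g$ to be the mean of all the selected vectors $g_Q$. Then $P\cdot g-W\cdot g\ge3\gamma/8-\gamma/8$. This also holds for $e=U$, where every window is cut. The proof of Lemma 6 now applies, and $O(zL/\gamma^2)$ rounds suffice.

By Bernstein's inequality and a union bound over rows, a test specified independently of the marks at $e$ is open with probability at most $(2U+1)\exp(-\Omega(\gamma^2\delta z))$. This is at most $1/(16S)$ for some $z=O(L^2\ln S/\gamma^2)$. The vector chosen after a closed test does not depend on the marks at $e$. The argument of Section 4.3 therefore applies with marks in place of cuts. ∎

### 4.5 A SEPARATION WITHOUT ORACLES

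We use the following form of the assumption that learning parity with noise (LPN) is hard. Let $y\in\mathbb F_2^\kappa$ be uniform, let $A$ be a uniform matrix with polynomially many rows, and let $\nu$ have independent bits equal to 1 with probability $1/\log_2^5\kappa$. The assumption is that polynomial-size circuits cannot distinguish $(A,Ay+\nu)$ from uniform with non-negligible advantage. It follows from the usual assumption at noise rate $\kappa^{-1/2}$ [1] by adding noise.

**Theorem 8** *Under this assumption there are distributions over $\{0,1\}$-valued games, indexed by $\kappa$ and with names of length polynomial in $\kappa$, such that:*

1. *Entries and exact best responses are computable in polynomial time.*
2. *For every $\gamma\in\{1,\frac12,\frac13,\dots\}$ there is a $(T,\gamma)$-booster whose number of rounds and running time are polynomial in $\kappa$ and $1/\gamma$.*
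3. *At every polynomial horizon, every polynomial-time learner that is not told which game was drawn has expected average regret at least $1/2$ against the columns $1,2,\dots$, for all large $\kappa$.*

*The algorithms in parts 1 and 2 are the same for all the games and use only the names given to them. A learner that plays a string which is not a row name is charged loss 1.*

The row names below follow Blum's separation of batch and on-line learning [4]. Hiding a key in noisy equations is related to the fuzzy vault of Juels and Sudan [14].

**Proof:** Let $L=\lceil\log_2^2\kappa\rceil$. The assumption yields a pseudorandom generator [11]. As in [10], give the interval $(0,U]$ a uniform $\kappa$-bit seed, and apply the generator to each dyadic interval's seed to obtain the seeds of its two halves. Let $y_\tau$ be the seed of $\{\tau\}$.

Let $u_\tau$ list the seeds of the maximal dyadic intervals in $(0,\tau]$, padded to $L\kappa$ bits. The name of row $\tau$ is $(\tau,u_\tau)$. From it one can compute $u_{\tau'}$ and $y_{\tau'}$ for any $\tau'\le\tau$.

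For $e<U$, let $x_e=(u_e,y_{e+1})$. For each $e\in E(s)$ with $e<U$, draw a uniform matrix $A_{s,e}$ with $2L$ rows and a noise vector $\nu_{s,e}$, and put
$$b_{s,e}=A_{s,e}x_e+\nu_{s,e}.$$
Cut $(s,e)$ exactly when $\nu_{s,e}\ne0$. The name of column $s$ consists of $s$, $u_s$ and these pairs $(A_{s,e},b_{s,e})$.

The name of row $\tau$ gives $x_e$ for every $e<\tau$, so entries are computed by checking equations. The name of column $s$ contains that of row $s$. By the remark after (9), best responses and the weights $\alpha$ can also be found in polynomial time.

Take $z=(L+2)\kappa$. To run a test at $e<U$, solve the equations $A_{s,e}x=b_{s,e}$ of its $z$ columns by Gaussian elimination. If there is no solution, some pair is cut, and we report closed. Otherwise we report open and read $u_e$ from the solution.

This is correct unless some such system has a solution other than $x_e$. A union bound over $e$, the columns and the solution bounds the probability of that event by
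$$U^{z+1}\,2^{(L+1)\kappa}\,2^{-2Lz}\le2^{-\kappa}.$$
We condition the distribution on its not occurring.

The booster thus always holds $u_f$, and can name any row up to its frontier. Each $g$ is the indicator of an interval or of its complement, so $W$ is constant on polynomially many intervals. Figure 2 therefore runs in polynomial time, and Lemma 6 gives part 2.

Row $U$ has expected loss $O(L^2/\log^5\kappa)=o(1)$ per column. To gain on column $t+1$, the learner must name a row $\tau\ge t+1$, and that name yields $y_{t+1}$. Appendix B shows that $y_{t+1}$ can be found from the first $t$ columns with only negligible probability. This proves part 3. ∎

## 5 SUMMARY

An on-line learner is a booster as it stands. In the other direction, a sparse $T$-round booster together with entries and exact best responses yields a learner at cost $\exp(\tilde\Theta(T^{1/3}))$, at fixed accuracy. The freedom to weight the rounds in hindsight is thus worth more than any polynomial, but much less than direct simulation suggests.

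For boosters that accept mixtures, our bounds place the exponent between $1/4$ and $1/3$. Our lower bounds concern learners that commit to a strategy before seeing the column, and use games that are not closed under complementing columns. We leave open the exact cost when either restriction is changed.

## A PROOF OF LEMMA 3

Give each expert initial weight 1. Play the weighted average of the suggestions of the awake experts, or $B(\emptyset)$ if none is awake.

For an awake expert, let $\Delta_s$ be the learner's loss minus the expert's, and multiply its weight by $1+\epsilon\Delta_s$. The weighted mean of the $\Delta_s$ is zero, so the total weight remains $Z$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, an expert that is awake on $m$ rounds satisfies
$$\epsilon\sum_s\Delta_s-\epsilon^2m\le\ln Z.$$
Dividing by $\epsilon$ proves the lemma. ∎

## B UNPREDICTABILITY OF THE NEXT SEED

Let $t<U$ be polynomially bounded. We show that a polynomial-size circuit, given the names of columns $1,\dots,t$, outputs $y_{t+1}$ with negligible probability. The conditioning in Theorem 8 changes this probability by at most $2^{-\kappa}$, so we ignore it. For $t=0$, the claim follows from the pseudorandomness of $y_1$.

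For $t\ge1$, descend from $(0,U]$ through the dyadic intervals $v$ that contain both $t$ and $t+1$. We change the experiment so as to maintain two properties:

- the seeds of $v$, and of the left siblings of $v$ and its ancestors, are independent and uniform;
- the vectors $b_{s,e}$ with $s\le t$ and $e\ge\max v$ are independent and uniform.

Both hold initially. Under them, the columns and the target $y_{t+1}$ involve only $u_\tau$ for $\tau<\max v$ and $y_\tau$ for $\tau\le\max v$. They therefore depend on the seed of $v$ only through the seeds of its halves. By the security of the generator, we may replace those two seeds by independent uniform strings.

If $t$ lies in the right half, move to that half. Otherwise, let $e$ be the end of the left half. An element of $E(s)$, for $s\le t$, that is at least $t$ ends a dyadic interval containing $t$. So no such element lies strictly between $e$ and $\max v$.

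The seed of the right half is thus used only through its first leaf $y_{e+1}$. At most $L$ further uses of the generator's security replace $y_{e+1}$ by a uniform string. This string now enters the columns only as an LPN secret, in the equations at $e$. A reduction can generate everything else, including the contribution of $u_e$ to those equations.

If $e>t$, the reduction also knows $y_{t+1}$ and can check the circuit's answer. By the LPN assumption, we may replace the vectors $b_{s,e}$ by uniform ones and move to the left half.

If $e=t$, finding $y_{t+1}$ means recovering an LPN secret. A recovered secret can be checked on fresh samples, so the assumption makes this negligible too.

The descent ends in this last case. There are $O(L^2)$ changes in all, and each alters the probability of success negligibly. ∎
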